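# Energy Separability of Loss Functions, and $\ell_\infty$ Rates Without a Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Niculescu-Mizil and Ravikumar bound the $\ell_\infty$ error of $\ell_1$-regularized $M$-estimators under sparsity and irrepresentability, once the sample size passes a burn-in set by the separability of the loss. We introduce energy separability, which extends their theorem and, in its global form, gives a bound that needs no sparsity, irrepresentability or burn-in. We apply this bound to discriminative and generative models. The couplings of any $p$-variable Ising model of width $w$ can be estimated to $\ell_\infty$ accuracy $\varepsilon$ from $O((1+w)^2e^{4w}\varepsilon^{-2}\log p)$ samples, which is minimax optimal up to the factor $(1+w)^2$. The earlier degree-free bounds known to us scale as $\varepsilon^{-4}$. For the Gaussian likelihood we locate a sharp threshold at which the burn-in jumps from $\log p$ to $d^2\log p$, where $d$ is the degree.

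## 1 Introduction

Suppose that a binary label $Y$ selects which of two members $P_{\theta_0^*},P_{\theta_1^*}$ of an exponential family generates the covariates $X$. A *generative* method fits both members and subtracts their parameters. A *discriminative* method fits the difference directly, by logistic regression. Prasad, Niculescu-Mizil and Ravikumar [1] compared the two through a general theorem on the $\ell_\infty$ error of $\ell_1$-regularized $M$-estimators. Under irrepresentability, both methods attain the rate $\sqrt{\log p/n}$ after a burn-in. The burn-in grows polynomially with the sparsity of the difference for logistic regression, and with the degree for Gaussian graphical models.

To see where the burn-in comes from, note that the theorem controls the nonlinear part of the gradient over a whole $\ell_\infty$ ball. At a corner of this ball, the errors in all coordinates add up. A regularized estimator is more constrained. In each coordinate, its error times the change in the gradient is at most a constant times $\lambda|\theta_j^*|$, where $\lambda$ is the penalty level. We call a sum of these products an *energy*. If the nonlinear part of the gradient is bounded by an energy, then it is of order $\lambda$ at every sample size, however many small coefficients there are.

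This gives a general bound without a burn-in (Theorem 1), and a support recovery theorem that extends the result of [1] (Theorem 2). We then study particular models. For Markov random fields with bounded statistics, we construct a loss for which every hypothesis of Theorem 1 holds automatically, and prove a nearly matching minimax lower bound. For unit-variance Gaussian models, we show that the degree can be removed from the burn-in when the absolute row sums of the covariance stay below $2$, and cannot be removed for any larger bound.

## 2 Background and Setup

For a matrix $M$, let $\|M\|_\infty$ be its largest absolute entry and $|||M|||$ its largest absolute row sum. The loss $\mathcal L_n$ is convex and twice continuously differentiable on an open convex domain in $\mathbb R^N$ containing the target $\theta^*$. It equals $+\infty$ elsewhere and is lower semicontinuous. For $\lambda>0$ we study
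$$\widehat\theta\in\operatorname*{argmin}_\theta\ \mathcal L_n(\theta)+\lambda\|\theta\|_1,\qquad \widehat\Delta=\widehat\theta-\theta^*. \tag{1}$$
Let $S$ be the support of $\theta^*$ and $\mathcal M(T)$ the space of vectors supported on $T$. Put
$$g=\nabla\mathcal L_n(\theta^*),\qquad H=\nabla^2\mathcal L_n(\theta^*),\qquad \eta=\lambda+\|g\|_\infty,$$
$$G(\Delta)=\nabla\mathcal L_n(\theta^*+\Delta)-g,\qquad R(\Delta)=G(\Delta)-H\Delta .$$
Our general arguments apply verbatim to symmetric matrices, with the trace inner product, entrywise norms and symmetric supports.

**Markov random fields (MRFs).** Let $\mu=\mu_1\otimes\dots\otimes\mu_p$ be a product probability measure, and let $dP_\theta\propto e^{\langle\theta,\phi\rangle}d\mu$. Each statistic $\phi_j$, $j\in[N]$, depends only on the variables in a nonempty *scope* $A_j$ of size at most $k$. We use a normalized basis:

- $|\phi_j|\le1$, and $\int\phi_j\,d\mu_a=0$ for each $a\in A_j$.
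- Distinct statistics with the same scope are orthogonal under $\mu$.
- $\sigma_j^2:=\int\phi_j^2\,d\mu\ge\sigma^2>0$.

The *width* of $\theta$ is $\max_a\sum_{j:a\in A_j}|\theta_j|$. An index $j$ is *maximal* if no scope strictly contains $A_j$. In a *binary model of order $k$*, $\mu$ is uniform on $\{\pm1\}^p$ and the statistics are the multilinear monomials of degrees $1,\dots,k$, so $\sigma=1$. The case $k=2$ is the Ising model with external fields, whose maximal coefficients are the couplings.

**Gaussian MRFs.** Here $X\sim\mathcal N(0,\Sigma)$, $\Theta^*=\Sigma^{-1}$, and
$$\mathcal L_n(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta. \tag{2}$$
Write $\kappa_\Sigma=|||\Sigma|||$, and let $d$ be the largest number of nonzero entries in a row of $\Theta^*$.

**Outline.** Section 3 treats general losses. Sections 4 and 5 derive $\ell_\infty$ and $\ell_2$ rates for particular models. Full proofs are in the appendices.

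## 3 Energy Separability

Fix a partition of the coordinates into blocks $J$. It enters only the analysis. Define
$$\mathcal E(\Delta)=\max_J\sum_{j\in J}\Delta_jG_j(\Delta),\qquad m(r)=\max_J\sum_{j\in J}\min\{|\theta_j^*|,r\},\qquad W=\max_J\|\theta_J^*\|_1 .$$
We have $m(r)\le W$, and convexity gives $\mathcal E\ge0$.

**Definition 1.** *The loss is $(\alpha,\beta,\gamma,\tau)$ energy separable over $\mathcal M(T)$ if*
$$\|R(\Delta)\|_\infty\le\frac1\beta\|\Delta\|_\infty^\alpha+\tau\,\mathcal E(\Delta)$$
*for all $\Delta\in\mathcal M(T)$ with $\|\Delta\|_\infty\le\gamma$ and $\theta^*+\Delta$ in the domain. It is globally $\tau$-energy separable if this holds with $T=[N]$ and $\beta=\gamma=\infty$.*

Here $\alpha,\beta,\gamma>0$ and $\tau\ge0$. The restricted separability of [1] is the case $\tau=0$, $T=S$. The new term is useful because the penalty controls it.

**Lemma 1.** *If $\lambda\ge2\|g\|_\infty$, then (1) has a minimizer, and every minimizer satisfies*
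$$\|G(\widehat\Delta)\|_\infty\le\eta,\qquad \mathcal E(\widehat\Delta)\le\eta\, m(\|\widehat\Delta\|_\infty),\qquad \|\widehat\Delta\|_1\le4\|\theta^*\|_1 .$$

### 3.1 Arbitrary Sampling Regimes

Our main result places no upper limit on $\lambda$ or $\|g\|_\infty$, and allows $H$ to be singular.

**Theorem 1.** *Let $\mathcal L_n$ be globally $\tau$-energy separable, and let $\lambda\ge2\|g\|_\infty$. For every minimizer of (1) and all vectors $u,v$,*
$$|\langle u,\widehat\theta-\theta^*\rangle|\le\eta(1+\tau W)\|v\|_1+4\|\theta^*\|_1\|Hv-u\|_\infty . \tag{3}$$
*If $H$ is invertible and $\kappa_\star=|||H^{-1}|||$, then*
$$\|\widehat\Delta\|_\infty\le\kappa_\star\eta\bigl(1+\tau\, m(\|\widehat\Delta\|_\infty)\bigr)\le\kappa_\star\eta(1+\tau W). \tag{4}$$

*Proof.* By Lemma 1 and Definition 1,
$$\|H\widehat\Delta\|_\infty\le\|G(\widehat\Delta)\|_\infty+\|R(\widehat\Delta)\|_\infty\le\eta\bigl(1+\tau\, m(\|\widehat\Delta\|_\infty)\bigr).$$
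This gives (4). For (3), write $\langle u,\widehat\Delta\rangle=\langle v,H\widehat\Delta\rangle-\langle Hv-u,\widehat\Delta\rangle$ and apply Hölder's inequality to each term. ∎

### 3.2 Regimes with Support Recovery

To exclude false positives without thresholding, we return to the assumptions of [1], stated for any $T\supseteq S$.

- **(A1)** $H_{TT}$ is invertible. Put $\kappa=|||H_{TT}^{-1}|||$.
- **(A2)** $|||H_{T^cT}H_{TT}^{-1}|||\le1-\psi$ for some $\psi\in(0,1]$.

**Theorem 2.** *Let $\mathcal L_n$ be $(\alpha,\beta,\gamma,\tau)$ energy separable over $\mathcal M(T)$, assume (A1) and (A2), and put $r=2\kappa\eta$. Suppose that*
$$\|g\|_\infty\le\frac{\psi\lambda}8,\qquad r\le\gamma,\qquad \frac{r^\alpha}\beta+\tau\eta\, m(r)\le\frac{\psi\lambda}4 . \tag{5}$$
*Then every minimizer of (1) is supported on $T$ and satisfies $\|\widehat\theta-\theta^*\|_\infty\le2\kappa(\|g\|_\infty+\lambda)$.*

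*Proof sketch.* The energy bound holds at minimizers only, so we cannot use it in a fixed point argument over a ball. We instead increase the score and the penalty together from zero, and show that the restricted minimizer never reaches radius $r$. A primal-dual witness [2] completes the argument. See Appendix B. ∎

**Discussion.** With $\tau=0$ and $T=S$, Theorem 2 recovers the result proved in [1, Theorem 2], without its uniqueness assumption. The statement printed there has $\eta$ in place of $\psi\lambda/4$, but its proof uses $\|R\|_\infty\le\psi\lambda/8$ (Lemma 8 of its supplement).

For a globally energy separable loss, the last condition in (5) follows from $\tau m(r)\le\psi/5$. For $0<q<1$ we have $m(r)\le r^{1-q}\max_J\sum_{j\in J}|\theta_j^*|^q$, so even this condition does not count nonzero coefficients.

Theorem 1 needs no such condition. In place of (A1) and (A2), it asks for an approximate inverse of $H$, and only for the coordinate being estimated. Its factor $1+\tau W$ can be dropped when the model is sparse enough: if each block has at most $d$ nonzero coefficients and $\kappa_\star\eta\tau d\le1/2$, then (4) gives $\|\widehat\Delta\|_\infty\le2\kappa_\star\eta$. In general the linear dependence on $W$ is necessary. Appendix C gives a loss with $\tau=\kappa_\star=2$ and $g=0$ for which the error is at least $(W/5-2)\lambda$.

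## 4 $\ell_\infty$-rates for Generative and Discriminative Model Estimation

The next lemma verifies energy separability for two families of losses.

**Lemma 2.** *Take a single block. If $\mathcal L_n$ is $C^3$ and $|\nabla^3\mathcal L_n(\theta)[e_j,\Delta,\Delta]|\le\tau\,\nabla^2\mathcal L_n(\theta)[\Delta,\Delta]$ for all $\theta,j,\Delta$, then $\mathcal L_n$ is globally $\tau$-energy separable. When $\|\phi\|_\infty\le1$, this holds with $\tau=1$ for the logistic loss, and with $\tau=2$ for $\theta\mapsto\log\int e^{\langle\theta,\phi\rangle}d\nu$, where $\nu$ is any finite positive measure.*

### 4.1 Discriminative Estimation

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with log-odds $\langle\theta^*,\phi(x)\rangle$ and $\|\phi\|_\infty\le1$. A constant feature carries the intercept. Let $\bar H=\mathbb EH$ be invertible, and put $\bar\kappa=|||\bar H^{-1}|||$.

**Corollary 3.** *(Logistic regression) Let $\lambda=\sqrt{8\log(4N^2/\delta)/n}$. For every $n\ge1$, with probability at least $1-\delta$,*
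$$\|\widehat\theta-\theta^*\|_\infty\le2\bar\kappa(1+\|\theta^*\|_1)\lambda .$$

For $\pm1$ features and an $s$-sparse target, [1, Corollary 3] requires irrepresentability and $n\gtrsim s^4\log p$. When $\bar\kappa$ and $\|\theta^*\|_1$ are bounded, neither is needed for the rate.

### 4.2 Generative Estimation

**Fields of bounded width.** For an MRF we can choose a loss whose Hessian needs no assumption at all. For a maximal index $j$, let $I_j=\{l:A_l\cap A_j\neq\emptyset\}$. Define the *block screening loss* on $\mathbb R^{I_j}$ by
$$\mathcal L_n^{(j)}(\theta)=\log\frac1n\sum_{i=1}^n\exp\Bigl(-\sum_{l\in I_j}\theta_l\phi_l(x_i)\Bigr). \tag{6}$$
Let $\widehat\theta_j$ be the $j$th coordinate of any minimizer of (1) for this loss. For an Ising coupling, this is a convex program in $2p-1$ variables.

At the true parameter, the exponential weight cancels every interaction that touches $A_j$. Under the reweighted law, the variables of $A_j$ are independent of each other and of the rest. Row $j$ of the population Hessian therefore has a single nonzero entry, and we can take $v$ proportional to $e_j$ in (3).

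**Corollary 4.** *(Bounded-width MRFs) Let $x_1,\dots,x_n$ be i.i.d. from an MRF of width at most $w$, and let $\lambda=8e^{kw}\sqrt{\log(6N^2/\delta)/n}$. For every $n\ge1$, with probability at least $1-\delta$,*
$$\max_{j\text{ maximal}}|\widehat\theta_j-\theta_j^*|\le\frac{56(1+kw)\,e^{kw}}{\sigma^2}\sqrt{\frac{\log(6N^2/\delta)}n}.$$

There is no condition on degree, temperature, incoherence or minimum signal. We make no claim about non-maximal coefficients, such as Ising external fields. The rate and the exponent $kw$ are both optimal.

**Theorem 5.** *Let $k\ge2$, $w\ge1$ and $p\ge16k$. For every estimator there is a binary model of order $k$ and width at most $w$ under which, with probability at least $1/2$,*
$$\max_{j\text{ maximal}}|\widehat\theta_j-\theta_j^*|\ge2^{-k-1}\min\Bigl\{1,\ e^{k(w-1)}\sqrt{\frac{\log\lfloor p/k\rfloor}{8n}}\Bigr\}.$$

For fixed $k$ and $\varepsilon<2^{-k-1}$, the minimax sample size for accuracy $\varepsilon$ is therefore of order $e^{2kw}\varepsilon^{-2}\log p$, up to a factor $(1+w)^2$. We do not know whether that factor can be removed.

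**The Gaussian likelihood.** Here we take the rows of the matrix as blocks. The remainder and the energy then have exact expressions.

**Lemma 3.** *For $\Theta=\Theta^*+\Delta\succ0$, put $U=\Theta^{-1}-\Sigma$ and $P=U\Theta U$. The loss (2) satisfies*
$$-R(\Delta)=U+\Sigma\Delta\Sigma=P,\qquad \mathcal E(\Delta)=\max_a(\Theta^*P)_{aa}. \tag{7}$$
*If $\Sigma$ has unit diagonal and $\kappa_\Sigma<2$, the loss is globally $4/(2-\kappa_\Sigma)$-energy separable.*

By [3, Lemma 1] and a union bound, there is a universal $c_0$ with the following property. If the variances equal one and $\lambda_n:=c_0\sqrt{\log p/n}\le1$, then
$$\|\widehat\Sigma-\Sigma\|_\infty\le\lambda_n/2\quad\text{with probability at least }1-1/p. \tag{8}$$

**Corollary 6.** *(Gaussian MRFs) Let $\Sigma$ have unit diagonal and $\kappa_\Sigma<2$. If $n\ge c_0^2\log p$, then with probability at least $1-1/p$,*
$$\|\widehat\Theta_{\lambda_n}-\Theta^*\|_\infty\le8(2-\kappa_\Sigma)^{-4}\lambda_n .$$

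With $\kappa_\Sigma$, $\kappa$ and $\psi$ fixed, the analyses in [1, 3] require $n\gtrsim d^2\log p$. Just above the value $2$, that requirement is necessary.

**Theorem 7.** *For each $\epsilon\in(0,1)$ there are $K,\zeta,d_0>0$ such that the following holds for every fixed $d\ge d_0$. For all large $p$ there is a unit-variance Gaussian MRF of degree $d$ such that*

- *$\kappa_\Sigma\le2+\epsilon$ and $|||\Theta^*|||\le K$;*
- *(A1) and (A2) hold on $S$, with $\kappa\le K^2$ and $\psi=1$;*
- *if $8/d\le\lambda_n\le d^{\zeta/2-1}$, then with probability tending to one as $p\to\infty$,*
$$\inf_{\lambda\ge\lambda_n}\|\widehat\Theta_\lambda-\Theta^*\|_\infty\ge d\lambda_n^2/100 .$$

The error exceeds $\lambda_n$ by a factor of order $\sqrt{d^2\log p/n}$. No burn-in of the form $o(d^2)\log p$ can therefore guarantee the rate $O(\lambda_n)$. Since $\kappa_\star$ and $W$ are bounded in these models, the theorem also shows that (4) fails without control of $\tau$. We leave the boundary case $\kappa_\Sigma=2$ open.

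**Related Work.** The general results of [1, 4] and the Gaussian analyses of [3, 5] rely on irrepresentability. CLIME [6] attains a degree-free entrywise rate when $|||\Theta^*|||$ is bounded, so Theorem 7 is a limitation of the penalized likelihood only.

The closest argument to Theorem 1 is that of van de Geer [7]. For generalized linear models, she multiplies the optimality conditions by an approximate row of the inverse Hessian and bounds the remainder by prediction and $\ell_1$ errors. Corollary 3 is close to what her argument gives with slow-rate bounds. Theorem 1 treats general losses and localizes the energy to blocks, which the Gaussian likelihood requires. The condition in Lemma 2 is a coordinatewise form of Bach's generalized self-concordance [8]. Maxima of coordinatewise products also appear in error bounds for complementarity problems [9].

For Ising models of bounded width, Klivans and Meka [10] obtained sample complexity proportional to $\varepsilon^{-4}$, up to logarithms. Wu, Sanghavi and Dimakis [11] obtained $O(w^2e^{12w}\varepsilon^{-4}\log p)$, and [12] gives $\varepsilon^{-4}$ for general discrete models. The $\varepsilon^{-2}$ bound of [13] depends on the degree. Lower bounds exponential in the interaction strength go back to [14]. To our knowledge, Corollary 4 is the first degree-free $\varepsilon^{-2}$ bound valid at all temperatures, and the first with the optimal exponent in the width.

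Interaction screening of a single variable was introduced in [13], and its logarithmic form in [15]. In [16], all variables are screened at once. The loss (6) screens exactly the scope of the target coefficient. The resulting insensitivity to the other coefficients parallels doubly robust estimation of odds ratios [17].

## 5 $\ell_2$-rates for Generative and Discriminative Model Estimation

As in [1], soft-thresholding converts these bounds into $\ell_2$ bounds. If an estimate has $\ell_\infty$ error at most $\varepsilon$, then soft-thresholding at level $\varepsilon$ sets every null coordinate to zero and leaves error at most $2\varepsilon$ elsewhere. For an $s$-sparse target, the $\ell_2$ error is at most $2\varepsilon\sqrt s$. Applying this to $\theta^*_{\rm diff}=\theta_1^*-\theta_0^*$ gives the following.

**Corollary 8.** *Let $\theta^*_{\rm diff}$ be $s$-sparse. Except on the failure events of the corresponding fits, the soft-thresholded estimate has no false positives, and its $\ell_2$ error is at most a universal constant times*

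- *$\bar\kappa(1+\|\theta^*\|_1)\sqrt{s\log(2N/\delta)/n}$, for the discriminative estimate of Corollary 3;*
- *$\sigma^{-2}(1+kw)e^{kw}\sqrt{s\log(2N/\delta)/n}$, for the maximal coefficients of two MRFs as in Corollary 4;*
- *$\xi^{-4}\sqrt{s\log p/n}$, for two Gaussian MRFs as in Corollary 6 with $\kappa_\Sigma\le2-\xi$.*

The first two bounds hold for every $n$, and the third for $n\gtrsim\log p$. In both generative cases, the individual graphs may be complete.

## A Proof of Lemma 1

By convexity, the objective is at least $\mathcal L_n(\theta^*)+\langle g,\theta-\theta^*\rangle+\lambda\|\theta\|_1$. It is therefore coercive, and a minimizer exists. Write $\Delta=\widehat\Delta$. Optimality gives $G(\Delta)=-(g+\lambda z)$ for some $z\in\partial\|\widehat\theta\|_1$, which proves the first bound.

Put $c_j=\min\{|\theta_j^*|,|\Delta_j|\}$. Then
$$z_j\Delta_j\ge|\widehat\theta_j|-|\theta_j^*|\ge\max\{-|\Delta_j|,\ |\Delta_j|-2|\theta_j^*|\}=|\Delta_j|-2c_j .$$
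Consequently,
$$\Delta_jG_j(\Delta)\le2\lambda c_j-(\lambda-\|g\|_\infty)|\Delta_j|\le\eta c_j . \tag{9}$$
Summing over a block proves the second bound. Summing the first inequality over all $j$ gives
$$0\le\langle\Delta,G(\Delta)\rangle\le2\lambda\|\theta^*\|_1-\tfrac\lambda2\|\Delta\|_1,$$
which proves the third. ∎

## B Proof of Theorem 2

For $t\in[0,1]$, define on $\mathcal M(T)$
$$F_t(\theta)=\mathcal L_n(\theta)-(1-t)\langle g,\theta\rangle+t\lambda\|\theta\|_1 .$$

**No minimizer lies at radius $r$.** Suppose $\theta^*+\Delta$ minimizes $F_t$ and $\|\Delta\|_\infty\le r$. Then $G_T(\Delta)=-t(g_T+\lambda z_T)$ for a subgradient $z_T$. The calculation leading to (9) gives $\mathcal E(\Delta)\le t\eta\, m(r)$. By (5), $\|R(\Delta)\|_\infty\le\psi\lambda/4$. Hence
$$\|\Delta\|_\infty\le\kappa\|G_T(\Delta)-R_T(\Delta)\|_\infty\le\kappa(\eta+\lambda/4)<r .$$

**Continuation.** Let $\mathcal I$ be the set of $t$ for which $F_t$ has a minimizer within $\ell_\infty$ distance $r$ of $\theta^*$. It contains $0$. It is closed, by compactness and lower semicontinuity.

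If $t\in\mathcal I$, the minimum of $F_t$ on the sphere of radius $r$ strictly exceeds its value at an interior minimizer. This remains true for $t'$ near $t$, since the change in the objective is uniformly small on the ball. Thus $F_{t'}$ attains its minimum over the ball in the interior, and by convexity this minimum is global. So $\mathcal I$ is also open in $[0,1]$, and $1\in\mathcal I$.

The minimizers of $F_1$ form a convex set that meets the ball and misses its boundary. They therefore all lie inside it.

**Dual feasibility.** Let $\tilde\theta=\theta^*+\Delta$ minimize $F_1$, and put $z=-\nabla\mathcal L_n(\tilde\theta)/\lambda$. Eliminating $\Delta_T$ from $g+H\Delta+R=-\lambda z$ gives
$$-\lambda z_{T^c}=(g+R)_{T^c}-H_{T^cT}H_{TT}^{-1}(\lambda z+g+R)_T .$$
Therefore $\|z_{T^c}\|_\infty\le1-\psi+2(\psi/8+\psi/4)=1-\psi/4$. By convexity, the objective of (1) at any $\theta$ exceeds its value at $\tilde\theta$ by at least
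$$\lambda(\|\theta\|_1-\langle z,\theta\rangle)\ge\tfrac{\psi\lambda}4\|\theta_{T^c}\|_1 .$$
Every minimizer of (1) is thus supported on $T$, and so minimizes $F_1$. ∎

## C Proof of Lemma 2, and Sharpness of Theorem 1

Taylor's formula gives
$$R_j(\Delta)=\int_0^1(1-t)\nabla^3\mathcal L_n(\theta^*+t\Delta)[e_j,\Delta,\Delta]\,dt,\qquad \mathcal E(\Delta)=\int_0^1\nabla^2\mathcal L_n(\theta^*+t\Delta)[\Delta,\Delta]\,dt .$$
The first claim follows. For the logistic loss, use $|\Phi'''|\le\Phi''$, where $\Phi(t)=\log(1+e^t)$. For a log-partition function, let $\bar\phi$ be $\phi$ centered under the tilted measure. The third and second derivatives are $\mathbb E[\bar\phi_j\langle\Delta,\bar\phi\rangle^2]$ and $\mathbb E\langle\Delta,\bar\phi\rangle^2$, and $|\bar\phi_j|\le2$. ∎

**Sharpness.** Let $x_0,\dots,x_M$ be independent uniform signs. Set $\phi_0=x_0$, and $\phi_j=\mathbf 1\{x_0=1\}x_j$ for $j\ge1$. For $\lambda\le1/2$, take $\theta^*=(0,\lambda,\dots,\lambda)$ and the strictly convex loss $\log\mathbb Ee^{\langle\theta-\theta^*,\phi\rangle}$. Then $g=0$, $H=\operatorname{diag}(1,\frac12,\dots,\frac12)$, $\tau=2$ and $W=M\lambda$.

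At $(\theta_0,0,\dots,0)$, each partial derivative with $j\ge1$ has size at most $\tanh\lambda\le\lambda$. The minimizer therefore has this form. The remaining derivative is $\tanh(\theta_0+\frac M2\log\cosh\lambda)$, so optimality forces
$$|\widehat\theta_0|\ge\tfrac M2\log\cosh\lambda-\operatorname{artanh}\lambda\ge(W/5-2)\lambda .$$

## D Proof of Corollary 3

The entries of $g$ are averages of centered variables in $[-1,1]$, and those of $H$ are averages of variables in $[-\frac14,\frac14]$. By Hoeffding's inequality, $\|g\|_\infty\le\lambda/2$ and $\|H-\bar H\|_\infty\le\lambda/8$, except with probability at most $4N^2e^{-n\lambda^2/8}=\delta$.

Apply (3) with $\tau=1$, $W=\|\theta^*\|_1$, $u=e_j$ and $v=\bar H^{-1}e_j$. Since $\|v\|_1\le\bar\kappa$ and $\|Hv-e_j\|_\infty\le\bar\kappa\lambda/8$,
$$|\widehat\Delta_j|\le\tfrac32\bar\kappa\lambda(1+W)+\tfrac12\bar\kappa\lambda W\le2\bar\kappa(1+W)\lambda. \qquad ∎$$

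## E Proof of Corollary 4

Fix a maximal $j$. The target of (6) is $\theta^*_{I_j}$, and $\|\theta^*_{I_j}\|_1\le kw$. Put
$$f^*=\sum_{l\in I_j}\theta_l^*\phi_l,\qquad \omega=\frac{e^{-f^*}}{\mathbb Ee^{-f^*}},\qquad d\nu=\omega\,dP_{\theta^*},\qquad L=e^{2kw}.$$
Since $|f^*|\le kw$, we have $0<\omega\le L$. Also $\mathbb E\omega=1$, so $\mathbb E\omega^2\le L$.

**Population identities.** The density of $\nu$ with respect to $\mu$ does not depend on the variables in $A_j$. For $l\in I_j$, this implies
$$\nu(\phi_l)=0,\qquad \nu(\phi_j\phi_l)=\sigma_j^2\mathbf 1\{l=j\}. \tag{10}$$
For the first identity, integrate a variable in $A_l\cap A_j$. For the second, use orthogonality if $A_l=A_j$. Otherwise maximality provides a variable in $A_j\setminus A_l$, and integrating it gives zero.

**Concentration.** Let $\mathbb E_n$ denote the sample mean, and put $\widehat\nu(f)=\mathbb E_n(\omega f)/\mathbb E_n\omega$. For $|f|\le1$ and $\lambda\le4$, Bernstein's inequality gives
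$$\mathbb P\bigl(|\mathbb E_n(\omega f)-\nu(f)|>\lambda/4\bigr)\le2\exp\Bigl(-\frac{n(\lambda/4)^2}{4L}\Bigr)=\frac\delta{3N^2}.$$
Take a union bound over all maximal $j$ and all $f\in\{1,\phi_l,\phi_j\phi_l:l\in I_j\}$, which gives at most $3N^2$ events. We have $|\widehat\nu(f)|\le1$ and
$$\widehat\nu(f)-\nu(f)=\bigl(\mathbb E_n(\omega f)-\nu(f)\bigr)+\widehat\nu(f)(1-\mathbb E_n\omega).$$
So with probability at least $1-\delta$, all these functions satisfy
$$|\widehat\nu(f)-\nu(f)|\le\lambda/2 . \tag{11}$$
If $\lambda>4$, then (11) holds deterministically.

**Application of Theorem 1.** The derivatives of (6) at the target are
$$g_l=-\widehat\nu(\phi_l),\qquad H_{lj}=\widehat\nu(\phi_l\phi_j)-\widehat\nu(\phi_l)\widehat\nu(\phi_j).$$
By (10) and (11), $\|g\|_\infty\le\lambda/2$ and $\|He_j-\sigma_j^2e_j\|_\infty\le\lambda$. Lemma 2, applied to $-\phi$ and the empirical measure, gives $\tau=2$. Taking $u=e_j$ and $v=e_j/\sigma_j^2$ in (3),
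$$|\widehat\theta_j-\theta_j^*|\le\frac\lambda{\sigma^2}\Bigl(\frac32(1+2kw)+4kw\Bigr)\le\frac{7(1+kw)\lambda}{\sigma^2}. \qquad ∎$$

## F Proof of Theorem 5

Let $M=\lfloor p/k\rfloor\ge16$, and choose disjoint $k$-sets $V_1,\dots,V_M$. Under $P_0$, let the spins be independent with external field $w-1$. Let $E_l$ be the event that every spin in $V_l$ equals $-1$. Then $\pi:=P_0(E_l)\le e^{-2k(w-1)}$. Define
$$b=\min\Bigl\{1,\ e^{k(w-1)}\sqrt{\frac{\log M}{8n}}\Bigr\},\qquad dP_l\propto e^{b\mathbf 1_{E_l}}dP_0 .$$
Since $\mathbf 1_{E_l}=2^{-k}\prod_{a\in V_l}(1-x_a)$, the model $P_l$ has width at most $w-1+b/2\le w$. Its only nonzero coefficient of order $k$ is $\pm b2^{-k}$, at $V_l$. An estimate with error below $b2^{-k-1}$ therefore identifies $l$.

Under the tilt with parameter $t\in[0,1]$, the variance of $\mathbf 1_{E_l}$ is at most $e\pi$. Hence
$$n\,\mathrm{KL}(P_l\|P_0)=n\int_0^bt\operatorname{Var}_t(\mathbf 1_{E_l})\,dt\le2n\pi b^2\le\tfrac14\log M .$$
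By Fano's inequality, the average probability of misidentifying $l$ is at least $1-(\frac14\log M+\log2)/\log M\ge\frac12$. ∎

## G Proofs of Lemma 3 and Corollary 6

For the loss (2), $G(\Delta)=-U$ and $H\Delta=\Sigma\Delta\Sigma$. Expanding,
$$U\Theta U=\Theta^{-1}-2\Sigma+\Sigma\Theta\Sigma=U+\Sigma\Delta\Sigma .$$
Also $\Delta=-\Theta^*U\Theta$, so the energy of row $a$ is $-(\Delta U)_{aa}=(\Theta^*P)_{aa}$. This proves (7).

Now let $\Sigma$ have unit diagonal and $\xi=2-\kappa_\Sigma\in(0,1]$. The matrix $Q=\Theta^*P\Theta^*$ is positive semidefinite, so $\|Q\|_\infty=Q_{aa}$ for some $a$. For this $a$,
$$\mathcal E(\Delta)\ge(Q\Sigma)_{aa}\ge Q_{aa}\Bigl(1-\sum_{b\ne a}|\Sigma_{ba}|\Bigr)\ge\xi\|Q\|_\infty .$$
Thus $\|R(\Delta)\|_\infty=\|\Sigma Q\Sigma\|_\infty\le4\mathcal E(\Delta)/\xi$, which proves the lemma.

The Neumann series gives $W=|||\Theta^*|||\le1/\xi$, so $\kappa_\star\le\xi^{-2}$. On the event (8), inequality (4) bounds the error by $\frac32\lambda_n\xi^{-2}(1+4\xi^{-2})\le8\xi^{-4}\lambda_n$. ∎

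## H Proof of Theorem 7

We first design a solution with a heavy row, and then find a covariance matrix that produces it.

Fix $h\le\epsilon/40$ with $1/h$ an integer, and put
$$q=\frac{100}h,\qquad K=\frac{50}h,\qquad \zeta=\frac h{20\log q},\qquad t=\Bigl\lfloor\frac{\log d}{10\log q}\Bigr\rfloor .$$
Then $q^t\le d^{1/10}$ and $(1-h)^t\le2d^{-2\zeta}$. Below, $o(1)$ refers to $d\to\infty$ with $h$ fixed, uniformly over $\lambda\le d^{\zeta-1}$.

**Step 1: a covariance matrix on a tree.** The vertices are the words $v$ over $\mathbb Z_q$ of length at most $t$. Each vertex carries two coordinates. Let $\mathcal X$ be the set of pairs $(v,i)$ with $i\in\{1,2\}$, so that $|\mathcal X|\le4d^{1/10}$. Define
$$\Lambda=\begin{pmatrix}1+3h&-16h\\h&1-5h\end{pmatrix}=(1-h)I+h\begin{pmatrix}4&-16\\1&-4\end{pmatrix}.$$
Set $F_{(v,i),(v',j)}=\Lambda_{ij}/q$ when $v'$ is a child of $v$, and let all other entries of $F$ be zero. Put $C=I-F-F^\top$.

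The last matrix in the display has square zero. Since $F$ averages over children and applies $\Lambda$,
$$|||(I-F)^{-1}|||\le\sum_{l\ge0}|||\Lambda^l|||\le\sum_{l\ge0}\bigl[(1-h)^l+20hl(1-h)^{l-1}\bigr]=21/h .$$
Moreover $|||F|||\le1+19h$ and $|||F^\top|||\le2/q=h/50$. The spectral norm of $F$ is at most the geometric mean of these two bounds, which is below $1/20$. Hence $C$ has unit diagonal, its eigenvalues lie in $[0.9,1.1]$, and
$$|||C|||\le2+\epsilon/2,\qquad |||C^{-1}|||\le\frac{21/h}{1-21/50}\le40/h .$$

**Step 2: sign patterns.** Put $a_{-1}=0$, $a_0=1$, and
$$(1+3h)(1-h)\,a_{l+1}=1+a_l-\frac{1+3h}q\,a_{l-1}.$$
We have $(1+3h)(1-h)\ge1+h$ and $(1+3h)/(qh)<1$. Induction gives $0<a_l\le1/h$ for all $l\ge0$.

For $c\in\mathbb Z_q^t$, let $\mathcal T_c$ be the subtree of words with $v_i-c_i\notin\{1,\dots,100\}$ for all $i\le|v|$. Each of its internal vertices keeps a fraction $1-h$ of its children. Each leaf of the full tree belongs to a fraction $(1-h)^t$ of these subtrees.

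Define $b^c_{(v,1)}=a_{|v|}$ for $v\in\mathcal T_c$, with all other entries zero. The vector $y=-Cb^c$ has the following entries, where $l=|v|$.

- At $(v,1)$ with $v\in\mathcal T_c$ and $l<t$, the recursion gives $y=1$.
- At $(v,1)$ with $v\in\mathcal T_c$ and $l=t$, we have $|1-y|\le2/h$.
- At $(v,1)$ with $v\notin\mathcal T_c$, $y$ is $0$ or $(1+3h)a_{l-1}/q$, so $|y|\le1$.
- At $(v,2)$, the children contribute $0$ or $h(1-h)a_{l+1}\in[0,1]$, and the parent contributes $0$ or $-16ha_{l-1}/q\in[-1,0]$. So $|y|\le1$.

Let $z^c$ equal $1$ on the support of $b^c$ and $y$ elsewhere. Then $z^c\in\partial\|b^c\|_1$. The vector $Cb^c+z^c$ is supported on the leaves of $\mathcal T_c$, with entries of size at most $2/h$.

Form matrices $B$ and $Z$ with $d-|\mathcal X|$ columns. Repeat every pair $(b^c,z^c)$ the same number of times, as often as possible, and fill the remaining columns with zeros. Then
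$$|||CB+Z|||\le\tfrac2h\,d(1-h)^t\le\tfrac4h\,d^{1-2\zeta}. \tag{12}$$
For large $d$, the row of $Z$ at the root coordinate $o=(\emptyset,1)$ contains at least $d/2$ ones.

**Step 3: a bad model for one penalty level.** Fix $\lambda\in[8/d,d^{\zeta-1}]$, and put $C_\lambda=C+\lambda I$. The entries of $\lambda^2B^\top C_\lambda B$ have size at most $2\lambda^2|\mathcal X|/h^2=o(1/d)$. So there is a positive diagonal matrix $D$ for which
$$\Xi=\begin{pmatrix}C_\lambda&-\lambda C_\lambda B\\-\lambda B^\top C_\lambda&D+\lambda^2B^\top C_\lambda B\end{pmatrix}$$
has every diagonal entry equal to $1+\lambda$. This matrix is positive definite, with inverse
$$\widetilde\Theta=\begin{pmatrix}C_\lambda^{-1}+\lambda^2BD^{-1}B^\top&\lambda BD^{-1}\\\lambda D^{-1}B^\top&D^{-1}\end{pmatrix}.$$
Define
$$\mathbf Z=\begin{pmatrix}\operatorname{sign}(\widetilde\Theta_{\mathcal X\mathcal X})&Z\\Z^\top&I\end{pmatrix}\in\partial\|\widetilde\Theta\|_1,\qquad \Sigma=\Xi-\lambda\mathbf Z .$$
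The matrix $\Sigma$ has unit diagonal. We bound the blocks of $\Sigma-\operatorname{diag}(C,I)$.

- The upper left block has absolute row sums at most $\lambda|\mathcal X|$.
- The upper right block is $-\lambda(CB+Z)-\lambda^2B$. By (12), its absolute row sums are at most $(4d^{-\zeta}+\lambda^2d)/h$. Its absolute column sums are at most $3\lambda|\mathcal X|/h$.
- The lower right block has entries $o(1/d)$.

Thus $|||\Sigma-\operatorname{diag}(C,I)|||=o(1)$. For large $d$, the matrix $\Sigma$ is positive definite, $\kappa_\Sigma<2+\epsilon$, and $|||\Sigma^{-1}|||<K$. The identity $\Sigma-\widetilde\Theta^{-1}+\lambda\mathbf Z=0$ shows that $\widetilde\Theta$ is the unique solution of (1) with input $\widehat\Sigma=\Sigma$.

Next, $\lambda\|\mathbf Z\|_F\le\lambda\sqrt{2d|\mathcal X|+d}=o(1)$. So $\Xi\preceq2I$, that is, $\widetilde\Theta\succeq I/2$. Apply (7) with $U=\lambda\mathbf Z$ and $\Delta=\widetilde\Theta-\Sigma^{-1}$, at the entry $(o,o)$:
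$$9\|\Delta\|_\infty\ge(\Sigma\Delta\Sigma)_{oo}=(U\widetilde\Theta U)_{oo}-\lambda\ge\frac{d\lambda^2}4-\lambda\ge\frac{d\lambda^2}8 .$$
The error is therefore at least $d\lambda^2/72$.

**Step 4: sampling, and all penalty levels.** The solution of (1) is continuous in $(\widehat\Sigma,\lambda)$ for $\widehat\Sigma\succ0$, by strict convexity and locally uniform coercivity. Each cofactor is a nonzero polynomial on the symmetric matrices with unit diagonal. We may therefore perturb $\Sigma$ so that its inverse has no zero entry, while keeping the unit diagonal, the strict norm bounds, and an error above $d\lambda^2/100$. This last inequality persists for all nearby inputs and penalty levels.

By compactness, finitely many such $d\times d$ models cover all $\lambda\in[8/d,d^{\zeta-1}]$. Let the final covariance matrix be their direct sum, padded with an identity matrix to dimension $p$.

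The support $S$ is then a union of full diagonal blocks. The Hessian $\Delta\mapsto\Sigma\Delta\Sigma$ preserves block-diagonal matrices, so $H_{S^cS}=0$ and $\psi=1$. Its inverse is $\Delta\mapsto\Theta^*\Delta\Theta^*$, so $\kappa\le K^2$.

As $p\to\infty$, we have $n\ge c_0^2\log p\to\infty$. With probability tending to one, (8) holds and the sample covariance of each of the finitely many $d\times d$ blocks lies in its chosen neighborhood. On this event, for every $\lambda\ge\lambda_n$, the entries of $\widehat\Sigma$ between blocks have size below $\lambda$. The direct sum of the blockwise solutions therefore satisfies the optimality conditions, as in [18].

If $\lambda_n\le\lambda\le d^{\zeta-1}$, some block has error at least $d\lambda^2/100\ge d\lambda_n^2/100$. If $\lambda>d^{\zeta-1}$, an isolated coordinate $a$ has $\widehat\Theta_{aa}=(\widehat\Sigma_{aa}+\lambda)^{-1}\le(1+\lambda/2)^{-1}$. Its error is at least
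$$\frac\lambda{2+\lambda}\ge\frac{d^{\zeta-1}}3\ge\frac{d\lambda_n^2}3 . \qquad ∎$$
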